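# Breakdown of Recursive and Nonrecursive Kernel Regression for Hilbert-Valued Data of Exponential Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relative-error and other robust kernel estimators are used with functional covariates to limit the effect of outliers. We study covariates in a separable Hilbert space that are of exponential type: at almost every centre, the log small ball probability is asymptotically proportional to a given regularly varying function of negative index. No Gaussian or product structure is assumed. We construct one contaminating law which, at any positive level, outweighs the regular data in small balls around almost every curve, for all but a vanishing proportion of the radii. If the small ball asymptotics are uniform, this holds for all small radii, and kernel estimators converge to the outlying response even with data-driven shrinking bandwidths. We also prove that, when the small ball probabilities have a common order $\phi(h)$, bounded influence requires $\log(1/\phi(h))=O(\log^2(1/h))$, and that this order is attained. Both results fail in a subspace of $\ell^1$.

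*Key words:* Breakdown, Functional data analysis, Relative error regression, Small ball probability, Stochastic approximation algorithm.

*2020 MSC:* Primary 62G08, 62G35, 62R10. Secondary 28A15, 62L20.

## 1. Introduction

Kernel regression with a functional covariate averages the responses of the curves that lie near a target curve [12]. Since averages are sensitive to outliers, several authors have replaced the squared loss by a robust loss [2, 5] or by the squared relative error [6]. For data streams, Slaoui [20] introduced a recursive version of the relative-error estimator. Given curves $\mathcal X_k$ in a normed space $\mathcal E$ and responses $Y_k>0$, it is

$$
\hat r_n(\chi,s)=\frac{\sum_{k=1}^n w_kK\left(\frac{\|\chi-\mathcal X_k\|}{sh_k}\right)Y_k^{-1}}{\sum_{k=1}^n w_kK\left(\frac{\|\chi-\mathcal X_k\|}{sh_k}\right)Y_k^{-2}},\qquad w_k=\frac{\gamma_k}{h_k\prod_{i\le k}(1-\gamma_i)}. \tag{1}
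$$

Here $(\gamma_k)$ are stepsizes, $(h_k)$ are bandwidths, and we have added a tuning factor $s$. In [20] the bandwidth is tuned by a wild bootstrap.

These methods all rely on outliers that are rare in the sample remaining rare near the target curve. Let $\mu$ be the law of a regular curve, let $B(\chi,h)$ be the closed ball, and put $F_\chi(h)=\mu(B(\chi,h))$. Suppose, as in Huber's model [15], that a fraction $\varepsilon$ of the curves comes from another law $Q$. The odds that a curve in $B(\chi,h)$ is an outlier are then

$$
\frac{\varepsilon}{1-\varepsilon}\,\frac{Q(B(\chi,h))}{F_\chi(h)}. \tag{2}
$$

In finite dimension the last ratio has a finite limit almost everywhere, by Besicovitch's theorem. This paper asks what happens in infinite dimension.

The closest earlier results concern particular measures. Preiss [17] and Preiss, Riss and Tišer [18] constructed Gaussian measures for which the density theorem fails, and Cérou and Guyader [4] drew the consequences for nearest neighbours. Tišer [22] disproved Vitali's covering theorem for a class of measures that contains the infinite-dimensional Gaussian ones. Dereich and Lifshits [7] related randomly centred Gaussian balls to quantization. Points that are close to unusually many others are known in data mining as hubs [19].

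Functional nonparametric statistics, however, states its hypotheses through $F_\chi$ alone. The asymptotic theory of [20] assumes polynomial decay of $F_\chi$. Processes such as Brownian motion belong instead to the exponential type of [12, Chapter 13]. We show that, in a Hilbert space, hypotheses of the latter kind are enough to destroy robustness.

Our first result constructs, for every law of exponential type in the sense of (A2) below, a single $Q$ for which (2) diverges at almost every curve, outside a thin set of radii. The thin set disappears when the small ball asymptotics are uniform. Our second result identifies $\exp\{-C\log^2(1/h)\}$ as the fastest common order of decay compatible with bounded influence. We then deduce the breakdown of (1) and of its nonrecursive counterpart.

Section 2 states the assumptions and the main results, and Section 3 applies them to the estimators. Section 4 lists what remains open. All proofs are in Appendix A.

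## 2. Assumptions and main results

**Definition 1.** *The sensitivity of $\mu$ at bandwidth $h$ on a Borel set $D$ is*

$$
\Gamma_D(h)=\sup_{z\in\mathcal E}\int_{D\cap B(z,h)}\frac{\mu(d\chi)}{F_\chi(h)}.
$$

This is the largest total influence that one observation can have on the predictions in $D$. By the theorems of Fubini and Markov, for every $Q$ and $t>0$,

$$
\mu\{\chi\in D:\ Q(B(\chi,h))\ge tF_\chi(h)\}\le\Gamma_D(h)/t .
$$

In dimension $d$ one has $\Gamma_{\mathcal E}\le5^d$ for every $\mu$. A bound of this kind underlies the universal consistency of kernel regression [8, 21].

We write $C$ for positive constants that may change from line to line. We use the following assumptions.

**(A1)** $\mathcal E$ is a separable Hilbert space.

**(A2)** There are $p>0$ and a positive, continuous, nonincreasing function $\psi$ such that $\psi(sh)/\psi(h)\to s^{-p}$ as $h\to0$ for every $s>0$. For $\mu$-almost every $\chi$,

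$$
\lim_{h\to0}\frac{-\log F_\chi(h)}{\psi(h)}=\ell(\chi)\in(0,\infty).
$$

**(A3)** Assumption (A2) holds with $\ell=1$, uniformly in $\chi$ on a Borel set of probability one.

Assumption (A1) covers any separable semi-norm given by an inner product, such as the $L^2$ norm of a derivative, after passing to the completed quotient. Assumption (A2) concerns only the first order of $\log F_\chi$ and asks for no uniformity. Assumption (A3) is a logarithmic form of the two-sided small ball bounds used for uniform convergence [11].

**Example 1.** Let $\mathcal X=(a_j\xi_j)_{j\ge1}\in\ell^2(\mathbb R^d)$. Suppose that the $\xi_j$ are independent copies of a nondegenerate vector with finite variance, and that $a_j\sim a_0j^{-\alpha}$ with $a_0>0$ and $\alpha>1/2$. Then (A2) holds with $p=2/(2\alpha-1)$; see Section A.6. This includes Brownian motion in $L^2[0,1]$, as well as series with discrete or skewed scores. For the random phase series $\sum_ja_j\cos(2\pi jt+U_j)$ with independent uniform phases, $F_\chi$ is the same at all points of the support, so (A3) holds.

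**Theorem 1 (Takeover by a fixed contamination).** *Let (A1) and (A2) hold.*

1. *There is a probability measure $Q$ such that the following holds for $\mu$-almost every $\chi$, every $M>0$ and every $b>1$. The set*

$$
\{s\in[1,b]:\ Q(B(\chi,sh))\le MF_\chi(sh)\}
$$

*is covered by finitely many intervals whose lengths tend to zero as $h\to0$. Their number depends only on $p$ and $b$.*

2. *If (A3) holds, there are $\kappa=\kappa(p)>0$ and a probability measure $Q$ such that, for $\mu$-almost every $\chi$ and all sufficiently small $h$,*

$$
Q(B(\chi,h))\ge e^{\kappa\psi(h)}F_\chi(h). \tag{3}
$$

*In both cases $Q$ can be carried by the segments joining two points of any prescribed Borel set of $\mu$-probability one.*

The contaminating curves can therefore share every convex property of the regular ones, such as positivity, monotonicity or a smoothness bound.

The next theorem determines how fast the small ball probabilities may decay before the influence becomes unbounded. Its hypothesis is weaker than the factorization $F_\chi(h)\sim f(\chi)\phi(h)$ of [13], and it requires no regularity of $\phi$.

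**Theorem 2 (The squared-logarithm barrier).** *Let (A1) hold. Let $\phi$ be a positive function, and let $D$ be a Borel set with $\mu(D)>0$. Suppose that, for each $\chi\in D$, the ratio $F_\chi(h)/\phi(h)$ stays bounded away from $0$ and $\infty$ as $h\to0$, and that*

$$
\limsup_{h\to0}\frac{\log(1/\phi(h))}{\log^2(1/h)}=\infty. \tag{4}
$$

1. *Then $\limsup_{h\to0}\Gamma_D(h)=\infty$.*

2. *There is a probability measure $Q$ such that $\limsup_{h\to0}Q(B(\chi,h))/F_\chi(h)=\infty$ for almost every $\chi\in D$.*

3. *If $\mu(D)=1$ and the bounds on $F_\chi/\phi$ are uniform on $D$, there are a probability measure $Q$ and a deterministic sequence $h_m\to0$ such that*

$$
\inf_{\chi\in D}\frac{\int\exp(-\|\chi-z\|^2/h_m^2)\,Q(dz)}{\int\exp(-\|\chi-y\|^2/h_m^2)\,\mu(dy)}\longrightarrow\infty .
$$

**Proposition 1 (Sharpness).** *In each of the following settings there is a law for which $F_\chi=\phi$ at almost every $\chi$, and $\mu(B(z,h))\le C\phi(h)$ for all $z\in\mathcal E$ and $h>0$. In particular, $\Gamma_{\mathcal E}$ is bounded.*

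1. *$\mathcal E$ is a separable Hilbert space, and $\log(1/\phi(h))\sim(2/\log2)\log^2(1/h)$.*

2. *$\mathcal E$ is a closed subspace of $\ell^1$, and $\log(1/\phi(h))\sim(\log2)h^{-p}$ for any given $p>0$.*

A Gaussian kernel is a mixture of indicators of balls. The first example therefore shows that the order $\log^2(1/h)$ is sharp in Parts 1 and 3 of Theorem 2. The second shows that neither theorem extends to all separable Banach spaces.

**Remark 1.** The loss of robustness comes from the use of balls. Take any countable Borel partition, and let $A(\chi)$ be the cell containing $\chi$. Then $\int Q(A(\chi))/\mu(A(\chi))\,\mu(d\chi)\le1$ for every $Q$. Estimators built on partitions, such as that of [14], are thus natural alternatives.

## 3. Applications

Let $P$ be the law of a regular pair $(\mathcal X,Y)$, and fix any $y_0>0$. The observations are independent with law

$$
(1-\varepsilon)P+\varepsilon\,Q\otimes\delta_{y_0}.
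$$

The measure $Q$ comes from Theorem 1, and from its second part when (A3) is assumed. It does not depend on $n$, $\varepsilon$, $y_0$, the kernel or the bandwidths. We set $0/0=0$ and add two assumptions.

**(A4)** The kernel $K$ is measurable, vanishes outside $[0,1]$, and lies between two positive constants on $[0,1]$. Under $P$, we have $Y>0$ and $\mathrm E[Y^{-4}\mid\mathcal X]\le C$.

**(A5)** The stepsizes satisfy $\gamma_n\in(0,1)$ and $n\gamma_n\to\gamma_0\in(0,\infty)$. The bandwidths decrease to zero, and $\psi(h_n)\sim a\log n$ for some $a>0$.

Under (A2) and (A5), $F_\chi(h_n)=n^{-a\ell(\chi)+o(1)}$. The restriction on $a\ell(\chi)$ below makes the effective sample size grow polynomially.

### 3.1. The recursive estimator

**Theorem 3.** *Let (A1), (A2), (A4) and (A5) hold, and fix $\varepsilon\in(0,1)$ and $b>1$. The following holds for $\mu$-almost every $\chi$ with $a\ell(\chi)<\min(1,\gamma_0)$.*

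1. *If $s$ is uniform on $[1,b]$ and independent of the data, then $\hat r_n(\chi,s)\to y_0$ in probability.*

2. *If (A3) holds, then $\sup_{1\le s\le b}|\hat r_n(\chi,s)-y_0|\to0$ in probability.*

### 3.2. Arbitrary bandwidth selectors

Let $\tilde r_n(\chi,h)$ be the nonrecursive estimator of [6], obtained from (1) by using equal weights and one bandwidth $h$. Let $N_0(h)$ and $N_1(h)$ count the regular and the outlying curves in $B(\chi,h)$.

**Theorem 4.** *Let (A1), (A3) and (A4) hold. Let $b_n\to0$ and $\varepsilon=\varepsilon_n\in(0,1)$ satisfy $\varepsilon_ne^{\kappa\psi(b_n)}\to\infty$. Then, for $\mu$-almost every $\chi$,*

$$
\sup_h\frac{N_0(h)}{N_0(h)+N_1(h)}\to0\qquad\text{and}\qquad\sup_h|\tilde r_n(\chi,h)-y_0|\to0
$$

*in probability. The suprema run over those $h\le b_n$ for which the ball contains an observation, with $\sup\emptyset=0$.*

The theorem applies to any selector with values in this range, whether it uses the wild bootstrap [10, 20], cross-validation or nearest neighbours. Its first conclusion shows that the local median also equals $y_0$ with probability tending to one. If $\psi(b_n)\ge a\log n$, an outlier fraction of $n^{-\kappa a/2}$ is enough.

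## 4. Conclusion

For Hilbert-valued covariates of exponential type, an arbitrarily small contamination can supply nearly all the neighbours of almost every curve. A robust loss cannot help at such bandwidths, because the outliers form the local majority. Among laws with a common order of small ball probability, bounded influence is possible up to $\exp\{-C\log^2(1/h)\}$ and no further.

Three questions remain. Under (A2) alone we have not excluded exceptional bandwidths, and a selector might find them. Between the squared logarithm and the exponential type, we obtain takeover only along sequences of bandwidths. Finally, our value of $\kappa(p)$ has not been optimized.

## A. Proofs

We begin with a geometric lemma. It is an analogue for measures of Jung's theorem [16]: many pairs within distance $\rho$ force a heavy ball of radius strictly less than $\rho$. The cost $N^{O(\lambda^2)}$ of the localization step is the one familiar from Euclidean locality-sensitive hashing [1].

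**Lemma 1.** *Let (A1) hold. Let $\nu$ be a measure of mass at most one, carried by a Borel set $A\subset\bigcup_{i=1}^NB(c_i,R)$. Let $\rho=\lambda R$ with $0<\lambda\le1/2$. Then*

$$
(\nu\otimes\nu)\{\|x-y\|\le\rho\}\le64\,N^{4\lambda^2}\sup_z\nu\Big(B\big(z,\rho\sqrt{1-\lambda^2/16}\big)\Big),
$$

*where $z$ ranges over the segments joining a point of $A$ to some $c_i$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the $c_i$, and let $Z$ be standard Gaussian in this span. Put $v^2=4\log(8N)$ and $\sigma=R/(2v)$. Assign $x$ to the centre nearest to $\Pi x+\sigma Z$, breaking ties by index. Let $q_i(x)$ be the probability that this centre is $c_i$.

Let $x\in A$, $\|x-c_j\|\le R$ and $\|x-c_i\|>2R$. If $c_i$ is chosen, then

$$
2\sigma\langle Z,c_i-c_j\rangle\ge\|x-c_i\|^2-\|x-c_j\|^2\ge R\|c_i-c_j\|.
$$

This has probability at most $e^{-v^2/2}/2$. Hence $x$ is assigned to a centre farther than $2R$ with probability at most $1/(128N)$.

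Any two densities satisfy Le Cam's inequality $\int\min(f,g)\ge\frac12(\int\sqrt{fg})^2$. Apply it to the laws of $\Pi x+\sigma Z$ and $\Pi y+\sigma Z$. Since a measurable map can only increase the overlap of two laws, $\|x-y\|\le\rho$ implies

$$
\sum_i\min\{q_i(x),q_i(y)\}\ge\tfrac12e^{-\rho^2/(4\sigma^2)}=\tfrac12(8N)^{-4\lambda^2}.
$$

Set $\bar q_i(x)=q_i(x)\mathbf 1\{\|x-c_i\|\le2R\}$. As $4\lambda^2\le1$, such pairs in $A$ satisfy

$$
\sum_i\min\{\bar q_i(x),\bar q_i(y)\}\ge\tfrac12(8N)^{-4\lambda^2}-\frac1{64N}\ge\frac{N^{-4\lambda^2}}{32}. \tag{5}
$$

Now fix $y\in A$ with $\|y-c_i\|\le2R$, and consider the lens

$$
L_i(y)=\{x:\ \|x-y\|\le\rho,\ \|x-c_i\|\le\|y-c_i\|\}.
$$

Let $u=\lambda^2/8$ and $z=(1-u)y+uc_i$. For $x\in L_i(y)$,

$$
\begin{aligned}
\|x-z\|^2&=(1-u)\|x-y\|^2+u\|x-c_i\|^2-u(1-u)\|y-c_i\|^2\\
&\le(1-u)\rho^2+4u^2R^2=\rho^2(1-\lambda^2/16).
\end{aligned}
$$

So $\nu(L_i(y))$ is at most the supremum in the statement.

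Integrate (5) over the pairs within distance $\rho$. For each $i$, symmetry allows us to keep only the pairs in which $x$ is at least as close to $c_i$ as $y$, at the cost of a factor two. The integral of the left side is therefore at most $2\sum_i\int\bar q_i(y)\,\nu(L_i(y))\,\nu(dy)$. Since $\sum_i\bar q_i\le1$, the lemma follows. ∎

### A.1. Proof of Theorem 1

Choose $\delta_0=\delta_0(p)\in(0,1/256]$ such that $(16\sqrt{\delta_0})^p\le p/8192$. We consider nonempty Borel sets $G$ such that, for some $u_0>0$,

$$
e^{-(1+\eta)\psi(u)}\le F_\chi(u)\le e^{-(1-\eta)\psi(u)}\qquad(\chi\in G,\ 0<u<u_0). \tag{6}
$$

**Lemma 2.** *Let $0<\delta\le\delta_0$, let $\eta>0$ be sufficiently small in terms of $p$ and $\delta$, and let $G$ satisfy (6). Put*

$$
A_t=\{\chi\in G:\ \mu(G\cap B(\chi,t))\ge e^{-(1+3\eta)\psi(t)}\}.
$$

*For all small $t$, the set $A_t$ is covered, up to a set of measure at most $e^{-\eta\psi(t)}$, by at most $e^{(1+p\delta/4)\psi(t)}$ balls of radius $e^{-\delta}t$. Their centres lie on segments joining points of $G$.*

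*Proof.* Write $\Psi=\psi(t)$, which tends to infinity. Let $A\subset A_t$ be Borel with $\mu(A)\ge e^{-\eta\Psi}$. It suffices to find a ball $B$ of the required kind with

$$
\mu(A\cap B)\ge e^{-(1+p\delta/4)\Psi}. \tag{7}
$$

Indeed, we can then remove such balls from $A_t$ one at a time until the remainder is small enough. In this proof the constants depend only on $p$ and $\delta$, and all estimates are uniform in $A$.

*Step 1: $A$ contains many close pairs.* Put $\theta=p\Psi/(2t^2)$, $\beta=\delta/16$ and

$$
J(A,A')=\int_A\int_{A'}e^{-\theta\|x-y\|^2}\mu(dx)\mu(dy),\qquad I(s)=s^{-p}+\frac{ps^2}2.
$$

The function $I$ decreases strictly on $(0,1]$ and increases strictly on $[1,\infty)$. Thus $I_*=\min\{I(e^{-\beta}),I(e^\beta)\}$ exceeds $I(1)$.

Fix $s_-<e^{-\beta}$ and $s_+>e^\beta$ with $s_-^{-p}\ge2I_*$ and $ps_+^2/2\ge I_*$. For small $\eta$ and $t$, the pairs at distance below $s_-t$ or above $s_+t$ contribute at most $2e^{-I_*\Psi}$ to $J(G,G)$.

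Cut $[s_-,s_+]$ into intervals $[s,s']$ of length at most $\eta$, with $e^{\pm\beta}$ among the endpoints. By (6) and regular variation, the pairs with $\|x-y\|/t\in[s,s']$ contribute at most

$$
\exp\{-ps^2\Psi/2-(1-\eta)\psi(s't)\}\le e^{-(I(s')-C\eta)\Psi}.
$$

The number of intervals does not depend on $t$. Hence $J(G,G)\le e^{-(I(1)-C\eta)\Psi}$ for small $t$. Moreover, the pairs with $\|x-y\|/t\notin[e^{-\beta},e^\beta]$ contribute at most $e^{-(I_*-C\eta)\Psi}$.

The definition of $A_t$ gives $J(A,G)\ge e^{-(I(1)+4\eta)\Psi}$. The Gaussian kernel is positive definite on a Hilbert space, so the Cauchy–Schwarz inequality yields

$$
J(A,A)\ge\frac{J(A,G)^2}{J(G,G)}\ge e^{-(I(1)+C\eta)\Psi}.
$$

For small $\eta$, at least half of $J(A,A)$ therefore comes from pairs with $\|x-y\|/t\in[e^{-\beta},e^\beta]$. On those pairs the kernel is at most $e^{-(p/2-p\beta)\Psi}$. Writing $\nu$ for the restriction of $\mu$ to $A$, we obtain

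$$
(\nu\otimes\nu)\{\|x-y\|\le e^\beta t\}\ge\tfrac12e^{-(1+p\delta/16+C\eta)\Psi}. \tag{8}
$$

*Step 2: a heavy ball.* Let $\rho=e^\beta t$, $\lambda=8\sqrt\delta$ and $R=\rho/\lambda$. Take a maximal family of points of $G$ with mutual distances greater than $R$. The balls of radius $R$ around them cover $G$, and those of radius $R/2$ are disjoint. By (6), their number $N$ satisfies

$$
\log N\le(1+\eta)\psi(R/2)\le2(2\lambda)^p\Psi .
$$

The choice of $\delta_0$ then gives $4\lambda^2\log N\le p\delta\Psi/16$. Also,

$$
\rho\sqrt{1-\lambda^2/16}\le e^{\beta-2\delta}t\le e^{-\delta}t.
$$

Lemma 1 and (8) give a ball of radius $e^{-\delta}t$ with $\nu$-measure at least $e^{-(1+p\delta/8+C\eta)\Psi}/256$. For small $\eta$ and $t$, this implies (7). ∎

**Lemma 3.** *In the setting of Lemma 2, put $\kappa=p\delta/(12+6p\delta)$ and suppose that $\eta\le\kappa$. There is a finite measure $Q_G$ such that the following holds for almost every $\chi\in G$ and all sufficiently small $h$. If*

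$$
\mu(G\cap B(\chi,h))\ge F_\chi(h)/2, \tag{9}
$$

*then $Q_G(B(\chi,u))\ge e^{\kappa\psi(u)}F_\chi(u)$ whenever $\delta/2\le\log(h/u)\le9\delta/10$.*

*Proof.* Choose $\zeta\in(0,\delta/10]$ with $(1+\eta)e^{p\zeta}<1+2\eta$, and put $t_m=e^{-m\zeta}$. For each large $m$, apply Lemma 2 at $t_m$ and give each centre the mass $m^{-2}e^{-(1+p\delta/4)\psi(t_m)}$. The sum $Q_G$ of these masses is finite. By the Borel–Cantelli lemma, almost every $\chi$ belongs to only finitely many of the uncovered sets.

Given $h$, take $m$ with $h\le t_m<e^\zeta h$. For small $h$, (6) and (9) imply $\chi\in A_{t_m}$. So one of the centres lies within distance $e^{-\delta}t_m\le u$ of $\chi$.

Since $u\le e^{-\delta/2}t_m$, we have $\psi(u)\ge(1+p\delta/2)\psi(t_m)$ for small $h$. Also, $(1+p\delta/4)/(1+p\delta/2)=1-3\kappa$. Therefore

$$
Q_G(B(\chi,u))\ge m^{-2}e^{-(1-3\kappa)\psi(u)}.
$$

The claim follows from $F_\chi(u)\le e^{-(1-\kappa)\psi(u)}$ and $\log m=o(\psi(u))$. ∎

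*Proof of Part 2.* Take $\delta=\delta_0$, and let $G$ be a set of probability one on which the convergence in (A3) is uniform. Condition (9) then always holds. Normalizing $Q_G$ and halving $\kappa$ gives (3).

*Proof of Part 1.* Here the neighbours of $\chi$ may lie mostly outside $G$. A second measure deals with this case. For compact $G$, put $d(y)=\operatorname{dist}(y,G)$. Since $\mu\{0<d\le h\}\to0$, there is a nonnegative nonincreasing function $\omega$, with $\omega(0+)=\infty$, such that

$$
Q'_G(dy)=\omega(d(y))\,\mathbf 1\{y\notin G\}\,\mu(dy)
$$

is finite. For $\chi\in G$,

$$
Q'_G(B(\chi,h))\ge\omega(h)\,\mu(B(\chi,h)\setminus G). \tag{10}
$$

Let $\delta_i=(3/5)^i\delta_0$ for $i\ge0$, and let $\eta_i$ be admissible for $\delta_i$ in Lemmas 2 and 3. Admissibility is unaffected when $\psi$ is multiplied by a constant. By (A2) and inner regularity, for each $i$ there are compact sets $G_{ij}$, $j\ge1$, whose union has probability one. Each of them satisfies (6) with $\eta_i$ and with some positive rational multiple of $\psi$. Let $Q$ be a probability measure obtained by adding all the measures $Q_{G_{ij}}+Q'_{G_{ij}}$ with positive weights.

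Fix $\chi$ such that, for every $i$, the conclusion of Lemma 3 holds at $\chi$ for some $G_{ij}$ containing it. Almost every $\chi$ has this property. Call $h$ exceptional if $Q(B(\chi,h))\le MF_\chi(h)$.

For fixed $i$, (10) shows that every sufficiently small exceptional $h$ satisfies (9) with $G=G_{ij}$. By Lemma 3, no $u$ with $\log(h/u)\in[\delta_i/2,9\delta_i/10]$ is then exceptional.

For any $\beta>0$, finitely many of these intervals cover $[\beta,9\delta_0/10]$. So the logarithms of two sufficiently small exceptional radii differ either by less than $\beta$ or by more than $9\delta_0/10$. Cut $[1,b]$ into finitely many pieces of logarithmic length at most $9\delta_0/10$. In each piece, the set of $s$ for which $sh$ is exceptional has diameter tending to zero. This proves Part 1.

For the last assertion of the theorem, choose all the sets $G$ inside the prescribed set, and note that $Q'_G\ll\mu$. ∎

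### A.2. Proof of Theorem 2

We may replace $\phi$ by $F_{\chi_0}$ for some $\chi_0\in D$. Put

$$
L(\theta)=\int_0^\infty2\theta he^{-\theta h^2}\phi(h)\,dh,\qquad\Delta(\theta)=\frac{L(\theta)^2}{L(\theta/2)L(2\theta)}.
$$

We first show that

$$
\sup_{j\ge1}\Delta(2^j)=\infty. \tag{11}
$$

Otherwise the second differences of $-\log L(2^j)$ are bounded above, so $L(2^j)\ge e^{-Cj^2}$. Now $\phi(h)\ge L(\theta)-e^{-\theta h^2}$. Taking $\theta=2^j\in[h^{-3},2h^{-3}]$ gives $\log(1/\phi(h))=O(\log^2(1/h))$, which contradicts (4).

The geometry enters through the parallelogram law, in the form

$$
e^{-\theta\|x-y\|^2}e^{-\theta\|x-y'\|^2}=e^{-\theta\|y-y'\|^2/2}\,e^{-2\theta\|x-(y+y')/2\|^2}. \tag{12}
$$

*Part 1.* Suppose that $\Gamma_D$ is bounded near zero. Choose a compact set $G\subset D$ of positive measure on which $\phi(h)/C\le F_\chi(h)\le C\phi(h)$ for all $h\le h_0$. Let $\nu$ be the restriction of $\mu$ to $G$. By Fubini's theorem,

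$$
\int_G\frac{\mu(B(\chi,h)\setminus G)}{F_\chi(h)}\,\mu(d\chi)\le\Gamma_D(h)\,\mu\{0<\operatorname{dist}(\cdot,G)\le h\}\longrightarrow0 .
$$

Together with the definition of $\Gamma_D$, this gives, for small $h$,

$$
\sup_z\nu(B(z,h))\le C\phi(h),\qquad\int\nu(B(\chi,h))\,\nu(d\chi)\ge\phi(h)/C.
$$

By monotonicity, both bounds extend to all $h>0$ with a larger $C$. Hence $f_\theta(z)=\int e^{-\theta\|z-y\|^2}\nu(dy)$ satisfies $\sup_zf_\theta(z)\le CL(\theta)$ and $\int f_\theta\,d\nu\ge L(\theta)/C$.

Use the Cauchy–Schwarz inequality, and then integrate (12) in all three variables:

$$
\frac{L(\theta)^2}{C^2}\le\int f_\theta^2\,d\nu=\iint e^{-\theta\|y-y'\|^2/2}f_{2\theta}\Big(\frac{y+y'}2\Big)\nu(dy)\nu(dy')\le C^2L(\theta/2)L(2\theta).
$$

This contradicts (11).

*Part 2.* The set $D$ is a countable union of Borel sets $G$ on each of which $\phi/C\le F_\chi\le C\phi$ below some $h_0$. It suffices to construct a finite measure for one such $G$.

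Fix $m\ge1$. Take a maximal disjoint family of Borel sets $D_i\subset G$ with

$$
D_i\subset B(z_i,u_i),\qquad u_i\le\min(h_0,1/m),\qquad\mu(D_i)\ge4^m\phi(u_i).
$$

The family is countable. It covers almost all of $G$, since otherwise Part 1, applied to the remainder, would supply another member.

Put the mass $2^m\phi(u_i)$ at $z_i$. The total mass is at most $2^{-m}$. For $\chi\in D_i$, the ball $B(\chi,u_i)$ receives at least $2^mF_\chi(u_i)/C$. Summing over $m$ proves the claim.

*Part 3.* Define $f_\theta$ as above with $\nu=\mu$. Then $L(\theta)/C\le f_\theta\le CL(\theta)$ on $D$. Draw $(y,y')$ with density proportional to $e^{-\theta\|y-y'\|^2/2}$ with respect to $\mu\otimes\mu$, and let $Q_\theta$ be the law of the midpoint. By (12), for $\chi\in D$,

$$
\frac{\int e^{-2\theta\|\chi-z\|^2}Q_\theta(dz)}{f_{2\theta}(\chi)}=\frac{f_\theta(\chi)^2}{f_{2\theta}(\chi)\int f_{\theta/2}\,d\mu}\ge\frac{\Delta(\theta)}{C^4}.
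$$

By (11), we can choose $\theta_m\to\infty$ with $\Delta(\theta_m)\ge4^m$. Take $Q=\sum_{m\ge1}2^{-m}Q_{\theta_m}$ and $h_m=(2\theta_m)^{-1/2}$. ∎

### A.3. Proof of Proposition 1

*Part 1.* Let $b_j=2^{-j}$ and $\mathcal X=(\sqrt{b_j}\,\omega_j)_{j\ge1}\in\ell^2(\mathbb R^3)$, where the $\omega_j$ are independent and uniform on the unit sphere. A coordinate of $\omega_j$ is uniform on $[-1,1]$. So, if the $j$th block of $z$ has length $s_j\sqrt{b_j}$,

$$
\|\mathcal X-z\|^2=\sum_jb_j\{(1-s_j)^2+s_jV_j\}
$$

in law, with $V_j$ independent and uniform on $[0,4]$. On the support all $s_j$ equal one, so $F_\chi=\phi$ does not depend on $\chi$.

Put $u=h^2$, and let $k$ be the largest integer with $kb_k\ge u$. It suffices to treat small $h$, so we assume $k\ge16$. Define

$$
\tau_j=\frac{kb_j}u\ge2^{k-j}\quad(j\le k),\qquad T=\frac{u^k}{k!\prod_{j\le k}4b_j}.
$$

For the lower bound, note that $\sum_{j>k}b_jV_j\le8b_{k+1}\le8u/k$. Consider a uniform point of the simplex $\{x\in\mathbb R_+^k:\sum_jx_j\le u(1-8/k)\}$. It satisfies $x_j>4b_j$ with probability at most $e^{-4\tau_j}$, and these probabilities sum to less than $1/2$. Thus

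$$
\phi(h)\ge\tfrac12(1-8/k)^kT\ge T/C.
$$

For the upper bound, suppose that $\mu(B(z,h))>0$. Let $J=\{j\le k:s_j<1/2\}$ and $m=|J|$. Each $j\in J$ satisfies $b_j/4\le u\le kb_k$, so $m\le1+\log_2(4k)\le k/2$. The volume of a simplex in the remaining $k-m$ coordinates gives

$$
\mu(B(z,h))\le\frac{\big(u-\sum_{j\le k}b_j(1-s_j)^2\big)_+^{k-m}}{(k-m)!\prod_{j\le k,\,j\notin J}4b_js_j}
\le T\prod_{j\in J}4\tau_je^{-\tau_j/8}\prod_{j\le k,\,j\notin J}\frac{e^{-\tau_j(1-s_j)^2/2}}{s_j}.
$$

Each factor of the first product is at most $12$, and at most one when $\tau_j\ge64$. That product is therefore at most $12^6$. For $s\ge1/2$ we have $1/s\le e^{2|1-s|}$, so the second product is at most $\exp(\sum_j2/\tau_j)\le e^4$.

Hence $\mu(B(z,h))\le CT\le C\phi(h)$. Finally, $\log(1/T)\sim k^2(\log2)/2$ and $k\sim2\log(1/h)/\log2$.

*Part 2.* Put $t_j=(j+1)^{-1/p}$ and $d_j=t_{j-1}-t_j$, which is decreasing. Let $\mathcal E$ consist of the families $(z_v)$, indexed by nonempty binary words, such that $\sum_{|v|=j}z_v=0$ for every $j$ and

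$$
\|z\|=\sum_{j\ge1}\frac{d_j}2\sum_{|v|=j}|z_v|<\infty.
$$

This space is isometric to a closed subspace of $\ell^1$. Let $v_j$ be the word formed by the first $j$ terms of a sequence of fair coin tosses, and put $\mathcal X_v=\mathbf 1\{v=v_{|v|}\}-2^{-|v|}$. Two sequences that share exactly $J$ initial terms give points at distance $t_J$. Thus $\phi(h)=2^{-J}$ for $t_J\le h<t_{J-1}$.

Fix $z\in\mathcal E$. The numbers $z_v+2^{-j}$ with $|v|=j$ sum to one. Let $\pi_j$ be the probability vector proportional to their positive parts. Then

$$
\frac12\sum_{|v|=j}|z_v-\mathcal X_v|=\sum_{|v|=j}(z_v-\mathcal X_v)_+\ge\sum_{|v|=j,\,v\ne v_j}(z_v+2^{-j})_+\ge1-\pi_j(v_j).
$$

If $J\ge2$ and $\|\mathcal X-z\|<t_{J-1}=\sum_{j\ge J}d_j$, it follows that $\sum_{j\ge J-1}d_j\pi_j(v_j)\ge d_{J-1}$. Since $\mathrm E\,\pi_j(v_j)=2^{-j}$, Markov's inequality gives $\mu(B(z,h))\le4\phi(h)$. For $h\ge t_1$ this bound is trivial. ∎

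### A.4. Proof of Theorem 3

Put $Z_k=|Y_k^{-1}-y_0Y_k^{-2}|$. Among the indices $k\le n$ with $\|\mathcal X_k-\chi\|\le sh_k$, let $U_n(s)$ be the sum of $w_kZ_k$ over the regular observations, and let $V_n(s)$ be the sum of $w_k$ over the outliers. By (A4), whenever $V_n(s)>0$,

$$
|\hat r_n(\chi,s)-y_0|\le C\,U_n(s)/V_n(s). \tag{13}
$$

Let $c(s)=a\ell(\chi)s^{-p}$. By (A2) and (A5), $w_k=k^{\gamma_0-1+o(1)}$ and $F_\chi(sh_k)=k^{-c(s)+o(1)}$. Hence

$$
\mathrm E\,U_n(s)\le Cm_n(s),\qquad m_n(s):=\sum_{k\le n}w_kF_\chi(sh_k)=n^{\gamma_0-c(s)+o(1)}. \tag{14}
$$

*Part 1.* Fix $M>0$ and $0<\beta<\min\{1/4,1-a\ell(\chi)\}$, and put $\lambda=(1-2\beta)^{-1/p}$. For large $n$, regular variation gives $h_n\le h_k\le\lambda h_n$ whenever $n^{1-\beta}\le k\le n$. The indices below $n^{1-\beta}$ contribute $o(m_n(s))$ to $m_n(s)$. The other weights are at most $n^{\gamma_0-1+\beta+o(1)}=o(m_n(s))$.

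Apply Theorem 1 on $[1,2^{1/p}b]$. Outside a set of $s\in[1,b]$ of measure at most $C(\lambda-1)+o(1)$, we have

$$
Q(B(\chi,sh_k))\ge MF_\chi(sh_k)\qquad(n^{1-\beta}\le k\le n).
$$

For such $s$, the part of $V_n(s)$ coming from these indices has mean at least $(1-o(1))\varepsilon Mm_n(s)$. Its variance is at most its mean times the largest of the weights involved. By Chebyshev's inequality, $V_n(s)\ge\varepsilon Mm_n(s)/2$ with probability tending to one.

Now use (13), (14), Markov's inequality and dominated convergence in $s$. For every $x>0$,

$$
\limsup_n\Pr\{|\hat r_n(\chi,s)-y_0|>x\}\le C(\lambda-1)+\frac C{\varepsilon Mx}.
$$

Let $M\to\infty$ and $\beta\to0$.

*Part 2.* Cut $[1,b]$ into finitely many intervals $[s',s'']$ with $c(s'')>(1-\kappa)c(s')$. By (3), the number of outliers with $n/2<k\le n$ and $\|\mathcal X_k-\chi\|\le s'h_k$ has mean at least $n^{1-(1-\kappa)c(s')+o(1)}$, which tends to infinity. So, with probability tending to one,

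$$
V_n(s')\ge n^{\gamma_0-(1-\kappa)c(s')+o(1)}.
$$

By (14), $U_n(s'')/V_n(s')\to0$ in probability. Both sums are nondecreasing in $s$, so (13) gives uniform convergence on $[s',s'']$. ∎

### A.5. Proof of Theorem 4

Put $M_n=\varepsilon_ne^{\kappa\psi(b_n)}$. By (3), for large $n$ we have $\varepsilon_nQ(B(\chi,h))\ge M_nF_\chi(h)$ for all $h\le b_n$.

Let $G_n$ be the empirical distribution function of $n$ independent uniform variables. The process $G_n(u)/u$ is a reverse martingale in $u$, so Doob's inequalities give

$$
\Pr\Big\{\sup_u\frac{G_n(u)}u\ge x\Big\}\le\frac1x,\qquad\Pr\Big\{\inf_{x/n\le u\le1}\frac{G_n(u)}u\le\frac12\Big\}\le\frac4x.
$$

Apply the first bound to $N_0$ and the second to $N_1$, by the quantile transformation, with $x=\sqrt{M_n}$. Outside an event of probability at most $5/x$, we have $N_0(h)\le xnF_\chi(h)$ for all $h$. On the same event, $N_1(h)\ge\mathrm E N_1(h)/2$ whenever $\mathrm E N_1(h)\ge x$.

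If $h\le b_n$ and $N_0(h)\ge1$, then $\mathrm E N_1(h)\ge x^2nF_\chi(h)\ge xN_0(h)\ge x$. Therefore

$$
N_0(h)\le2N_1(h)/\sqrt{M_n}\qquad\text{for all }h\le b_n,
$$

which proves the first claim.

Condition on the curves and on which observations are outliers, and order the regular ones by distance from $\chi$. By (A4), the corresponding variables $Z_{(i)}$ are independent with bounded second moments. The Hájek–Rényi inequality shows that $\sup_kk^{-1}\sum_{i\le k}Z_{(i)}$ is bounded in probability. The bound (13), with equal weights and one bandwidth, now gives the second claim. ∎

### A.6. Verification of Example 1

Let $\nu$ be the law of $\xi_1$, and put $g(\tau,x)=-\log\mathrm E\,e^{-\tau|\xi_1-x|^2}$. This function is positive, and it is continuous and increasing in $\tau$.

Partitioning $\mathbb R^d$ into cubes of diameter $s\le1$ gives

$$
\int\frac{(1+|x|)^{-d-1}}{\nu(B(x,s))}\,\nu(dx)\le Cs^{-d}.
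$$

Hence $W(x)=\sum_{i\ge0}2^{-(d+1)i}/\nu(B(x,2^{-i}))$ satisfies $\mathrm E\log W(\xi_1)<\infty$. Jensen's inequality, and restriction to a ball of radius about $\min(1,\tau^{-1/2})$, give respectively

$$
g(\tau,x)\le C\tau(1+|x|^2),\qquad g(\tau,x)\le\log W(x)+C\log(2+\tau).
$$

For $\chi=(a_jx_j)$ we have $-\log\mathrm E\,e^{-\theta\|\mathcal X-\chi\|^2}=\sum_jg(\theta a_j^2,x_j)$. Put $m=\theta^{1/(2\alpha)}$, and fix $\beta\in(0,1/2)$. By the strong law of large numbers and summation by parts, the following holds for almost every $\chi$ and all large $m$. The indices $j\le\beta m$ contribute at most $Cm\beta\log(1/\beta)$, and the indices $j>m/\beta$ contribute at most $Cm\beta^{2\alpha-1}$.

Split the remaining indices into blocks of length proportional to $m$, and use the strong law on each block together with monotonicity in $\tau$. Refining the blocks and letting $\beta\to0$ gives

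$$
\frac1m\sum_jg(\theta a_j^2,x_j)\longrightarrow\int_0^\infty\mathrm E\,g(a_0^2u^{-2\alpha},\xi_1)\,du\in(0,\infty).
$$

De Bruijn's Tauberian theorem [3, Theorem 4.12.9] states that, for $V\ge0$ and $0<q<1$, the relation $-\log\mathrm E\,e^{-\theta V}\sim c\,\theta^q$ as $\theta\to\infty$ implies $-\log\Pr(V\le u)\sim c'u^{-q/(1-q)}$ as $u\to0$. Here $c'>0$ depends only on $c$ and $q$. Taking $q=1/(2\alpha)$ and $u=h^2$ proves (A2). For a related analysis of Gaussian measures, see [9]. ∎
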